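# Recognizing and Computing the Fixpoint Semantics of Propositional LO Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bozzano, Delzanno and Martelli showed that the semantics of a propositional LO program is generated by finitely many minimal facts, which can be computed bottom-up. We ask how hard it is to recognize this set when it is presented to us, and what it costs to compute it in terms of its own size. We prove that an upward-closed model is the least model exactly when its minimal facts pass a local test.

Although a single provability query is 2EXPTIME-complete, recognizing the whole semantics is only Π₂ᵖ-complete. It is coNP-complete for flat programs and takes polynomial time for programs without &. In particular, one can decide in polynomial time whether a given finite set generates the backward coverability set of a Petri net.

For a program of size n (multiplicities in unary) with d atoms and N minimal facts, we compute the semantics in time (nN)^{O(d)}. The order of the exponent is optimal under the Exponential Time Hypothesis, and an algorithm polynomial in n and N exists if and only if P = NP. As an application, deciding whether an LO program agrees with its abstraction in Disjunctive Logic Programming is EXPTIME-complete, and PSPACE-complete without &. With the constant **1**, recognition becomes undecidable.

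## 1 Introduction

The language LO (Andreoli and Pareschi 1991) extends logic programming with multi-headed clauses, which rewrite multisets of atoms, and with an additive conjunction &, which splits a computation into independent copies. Bozzano, Delzanno and Martelli (2002), cited below as BDM, gave it a goal-independent semantics. The provable facts of a propositional program form an upward-closed set, and their operator S_P reaches its finitely many minimal elements after finitely many rounds. Without &, this is the backward coverability algorithm for Petri nets.

The worst case of this computation is now well understood. LO provability is, in other notation, state reachability for alternating vector addition systems, which is 2EXPTIME-complete (Courtois and Schmitz 2014). Without & it is EXPSPACE-complete (Lipton 1976; Rackoff 1978). For vector addition systems of size n and dimension d, the backward algorithm runs in time n^{2^{O(d)}}, and this is conditionally optimal (Künnemann et al. 2023; Schmitz and Schütze 2024).

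A goal-independent evaluation, however, returns a list of facts, and the list may be short. In this paper we study the following question. *Can the semantics of a program be short and still doubly exponentially hard to find, or to recognize?*

There is reason to expect so. Checking that a list is closed under the clauses only shows that nothing is missing from it. One must also show that every listed fact is provable, and each such claim is an instance of the provability problem. We show that the answer is nevertheless negative, because the claims are much easier to check together than separately.

Let a propositional program have size n, d atoms and N minimal provable facts, and let no atom occur more than w times in a head. Our results are the following.

- **A local test.** An upward-closed model is the least one if and only if, whichever atoms we erase, no set of its minimal facts is *unfounded* (Theorem 4.4). The test looks only one inference step away from these facts.
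- **Output-sensitive bounds.** The iteration of S_P converges within (dwN+1)^d rounds (Theorem 5.1). A different algorithm computes the semantics in time (nN)^{O(d)} (Theorem 5.4). Doubly exponential time is thus needed only when the answer is doubly exponentially long.
- **Matching lower bounds.** Recognizing the semantics is Π₂ᵖ-complete, and coNP-complete for flat programs (Theorem 6.1). Evaluation in time polynomial in n and N is possible exactly when P = NP. Under the Exponential Time Hypothesis (ETH), the exponent O(d) cannot be replaced by o(d) (Theorem 6.2).
- **Disjunctive Logic Programming (DLP).** BDM present DLP as the abstraction of LO that forgets multiplicities. Deciding whether it gives a program exactly its LO semantics is EXPTIME-complete, and PSPACE-complete without & (Theorem 8.1).
- **Petri nets.** A claimed basis of the backward coverability set can be verified in polynomial time, even with multiplicities in binary (Theorem 9.2).

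**Plan of the paper.** Sections 2 and 3 fix notation and recall the semantics of LO. Section 4 proves the local test. Section 5 gives the upper bounds for evaluation, and Section 6 treats recognition and lower bounds. Section 7 shows what happens when the constant **1** is added. Sections 8 and 9 contain the applications to DLP and to Petri nets. Sections 10 and 11 discuss earlier work and open questions.

## 2 Preliminaries

A *fact* is a multiset over a finite signature Σ. We write x(a) for the multiplicity of the atom a in x, |x| for the total number of occurrences, and ε for the empty fact. An atom also denotes the corresponding singleton. Inclusion, union and truncated difference are written ≼, + and ∖. We write x − y for x∖y when y ≼ x, and k·x for the union of k copies of x. Operations extend elementwise to sets of facts.

For a set B of facts, ⟦B⟧ = {x | b ≼ x for some b ∈ B}. A set J is *upward closed* if J = ⟦J⟧. By Dickson's Lemma, its set min J of minimal elements is then finite, and J = ⟦min J⟧.

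For S ⊆ Σ, the *erasure* x/S is the fact over Σ∖S obtained by deleting all occurrences of atoms of S. We abbreviate x/{a} to x/a. Note that ⟦B⟧/S = ⟦B/S⟧.

For a monotonic operator T on sets, T^k is its k-fold composition and T↑k = T^k(∅).

## 3 The Language LO and Its Fixpoint Semantics

A propositional LO program P is a finite set of clauses a₁ ⅋ … ⅋ a_m ⟜ G, where

G ::= a | ⊤ | G ⅋ G | G & G.

We identify a ⅋-disjunction of atoms with the corresponding fact. A *unit clause* has body ⊤. A program is *flat* if every body is ⊤ or a &-conjunction of facts.

**Definition 3.1 (Branches and moves).** The *branches* of a goal are given by

- Br(a) = {a} and Br(⊤) = ∅;
- Br(G₁ & G₂) = Br(G₁) ∪ Br(G₂);
- Br(G₁ ⅋ G₂) = {D₁ + D₂ | D₁ ∈ Br(G₁), D₂ ∈ Br(G₂)}.

A clause H ⟜ G *applies* to a fact x if H ≼ x. It then yields the *move* {x − H + D | D ∈ Br(G)} at x. We put

T_P(I) = {x | some move at x is contained in I}.

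A set I is a *model* of P if T_P(I) ⊆ I.

This is the operator T_P of BDM, since their judgment I ⊨ G[y] unfolds to the statement that D + y ∈ I for all D ∈ Br(G).

**Theorem 3.2 (BDM, Sections 4 and 5).** The set O(P) of provable facts is the least fixpoint of T_P, hence the least model of P, and it is the union of the sets T_P↑k. Moreover, T_P↑k = ⟦S_P↑k⟧.

Adding y to every member of a move at x gives a move at x + y. Therefore

T_P(I) + y ⊆ T_P(I + y).  (1)

In particular, the sets T_P↑k and O(P) are upward closed.

The *height* of a provable fact x is the least k such that x ∈ T_P↑k. Every provable fact has a move whose members are provable with smaller height. Choosing such moves recursively gives a *descending proof*, in which no fact is repeated along a path.

**Notation.** We write Min(P) for min O(P) and use the following parameters, each taken to be at least 1:

- n is the number of symbols of P, and d is the number of its atoms;
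- w is the largest multiplicity of an atom in a head;
- N is the number of facts in Min(P);
- κ is the largest multiplicity of an atom in a fact of Min(P).

The program P/S is obtained by erasing S from every head and every branch. Its heads and branches may be the empty fact. We allow this, and define moves, T_{P/S} and its least fixpoint O(P/S) as above. Erasing an atom amounts to having an unlimited supply of it.

**Lemma 3.3.** For every program P and every S ⊆ Σ:

i) if x/S ∈ T_{P/S}↑h and x(a) ≥ hw for all a ∈ S, then x ∈ T_P↑h;

ii) O(P/S) = O(P)/S, and so P/S has at most N minimal provable facts;

iii) if x/a ∈ O(P/a), then x + k·a ∈ O(P) for all sufficiently large k.

*Proof.* We prove i) by induction on h, the case h = 0 being vacuous. Take a clause whose move at x/S lies in T_{P/S}↑(h−1). It applies to x, because x(a) ≥ w for a ∈ S. Every member of its move at x has at least (h−1)w copies of each atom of S. By the inductive hypothesis, this move lies in T_P↑(h−1).

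Item i) gives iii) and the inclusion O(P/S) ⊆ O(P)/S. The opposite inclusion follows by induction on height, since the erasure of a move at x is a move at x/S. ∎

## 4 A Local Test for the Least Fixpoint

In this section we characterize O(P) among its upward-closed supersets. The basic notion is an unfounded set in the sense of classical logic programming, with the restriction that it may contain minimal facts only.

**Definition 4.1 (Unfounded sets and defects).** Let J be upward closed. A nonempty set Z ⊆ min J is *unfounded* for P and J if every move at every z ∈ Z has a member that lies in Z or lies outside J.

A *defect* of J is a pair (S, Z) such that S ⊆ Σ and Z is unfounded for P/S and J/S.

In particular, no fact of an unfounded set has an empty move.

**Lemma 4.2.** If O(P) ⊆ J and (S, Z) is a defect of J, then no fact x with x/S ∈ Z is provable.

*Proof.* By Lemma 3.3 ii), it suffices to show that Z does not meet O(P/S). Otherwise, take z ∈ Z ∩ O(P/S) of least height. Some move at z consists of provable facts of smaller height. These lie in O(P/S) ⊆ J/S, and they do not lie in Z. This contradicts Definition 4.1. ∎

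The converse is the central step. An unprovable minimal fact may well have a move consisting of non-minimal facts of J, and an attempt to prove it may go on through arbitrarily large facts. We show that the error in J can always be observed on minimal facts.

**Lemma 4.3.** If J is upward closed and J ⊄ O(P), then J has a defect.

*Proof.* Choose an inclusion-maximal S such that J/S ⊄ O(P/S), and replace P and J by P/S and J/S. Now X = J ∖ O(P) is nonempty, while J/a ⊆ O(P/a) for every remaining atom a. We must find an unfounded set for P and J.

*The set X is finite.* By Lemma 3.3 iii) and the finiteness of min J, there is a k such that b + k·a ∈ O(P) for every b ∈ min J and every atom a. Any x ∈ X lies above some b ∈ min J, and hence satisfies x(a) < b(a) + k for all a.

For x ∈ X, define the *slack*

σ(x) = max { |y| : x + y ∉ O(P) }.

The maximum exists, because y = ε qualifies and every such x + y lies in X. Let m be the largest slack, and let Z = {x ∈ X | σ(x) = m}.

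*The facts of Z are minimal in J.* Suppose that z ∈ Z and z − a ∈ J. Since O(P) is upward closed, z − a ∈ X. Its slack is at least m + 1, which is impossible.

*The set Z is unfounded.* Let M be a move at z ∈ Z, and take y with |y| = m and z + y ∉ O(P). Since M + y is a move at z + y and O(P) is a model, some u ∈ M satisfies u + y ∉ O(P). If u ∈ J, then u ∈ X and σ(u) ≥ m, so u ∈ Z. ∎

**Theorem 4.4 (Local test).** Let J be an upward-closed set containing O(P), for instance an upward-closed model of P. Then J = O(P) if and only if J has no defect.

*Proof.* If (S, Z) is a defect, then some x ∈ J has x/S ∈ Z, and x is unprovable by Lemma 4.2. If there is no defect, then J ⊆ O(P) by Lemma 4.3. ∎

**Example 1.** Consider the program

1. q ⟜ (q ⅋ a) & (q ⅋ b)
2. q ⅋ a ⅋ a ⟜ ⊤

The set J = ⟦{q}⟧ is a model, because every head contains q. It is even a fixpoint of T_P. With nothing erased, {q} is not unfounded, since the move {q + a, q + b} consists of non-minimal facts of J. With b erased, the only move at q is {q + a, q}. Hence ({b}, {q}) is a defect, and q is unprovable.

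Now add the clause q ⅋ b ⅋ b ⟜ ⊤. If S contains a or b, then q/S has an empty move. Otherwise, clause 1 still yields a move consisting of non-minimal facts of J/S. There is no defect, so O(P) = J. We have reached this conclusion without constructing a proof of q.

## 5 Output-Sensitive Bottom-up Evaluation

We begin with the iteration of S_P. We use induction on the number of atoms, as Rackoff (1978) does. In his recurrence, the bound is raised to a power at each step. Here it is only multiplied.

**Theorem 5.1 (Convergence).** Every provable fact has height at most (dwN+1)^d. Hence the iteration of S_P reaches its fixpoint within that many rounds.

*Proof.* Fix d, w and N. We prove the bound (dwN+1)^e for all programs with e ≤ d atoms, head multiplicities at most w, and at most N minimal provable facts. For e = 0 there is only one fact, and the bound holds.

Let e ≥ 1. Write T = T_P and I = O(P), and put

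I_j = {x + y | x ∈ I, |y| = j}.

Thus I₀ = I and I₁ = I ∖ min I. From I = T(I) and (1) we obtain I₁ ⊆ T(I₁), so that

I₁ ⊆ T(I₁) ⊆ T²(I₁) ⊆ … ⊆ I.

At most N facts can be added along this chain. Therefore T^N(I₁) is a fixpoint contained in I, and so it equals I. Translating this equality by means of (1) gives I_j ⊆ T^N(I_{j+1}) for every j. Consequently,

I ⊆ T^{Nj}(I_j).

Now let h = (dwN+1)^{e−1} and j = dwh. A fact x ∈ I_j has x(a) ≥ wh for some atom a. By Lemma 3.3 ii) and the inductive hypothesis, x/a has height at most h in P/a. By Lemma 3.3 i), x has height at most h in P. Thus I_j ⊆ T↑h, and I ⊆ T↑(Nj + h). Finally, Nj + h = (dwN+1)^e. ∎

**Example 2.** The exponential dependence on d is necessary even for N = 1. For d ≥ 2, take the clauses

- q ⟜ q + a₁;
- q + w·a_i ⟜ q + a_{i+1}, for 1 ≤ i < d − 1;
- q + w·a_{d−1} ⟜ ⊤.

Then Min(P) = {q}, but a proof of q uses the first clause at least w^{d−1} times.

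The next lemma shows that a semantics with few minimal facts has small multiplicities.

**Lemma 5.2.** κ ≤ wN. In particular, Min(P) can be written down in space polynomial in n and N.

*Proof.* Fix an atom a, and suppose that b ∈ Min(P) has b(a) = m > w. We show that some b′ ∈ Min(P) satisfies m − w ≤ b′(a) < m. This suffices: a has at most N distinct multiplicities in Min(P), the least is then at most w, and consecutive ones differ by at most w.

Assume that there is no such b′. The set

Y = {x ∈ O(P) | x(a) ≥ m and x − a ∉ O(P)}

contains b. Take x ∈ Y of least height, and a move M at x whose members are provable with smaller height. Each member of M has at least m − w ≥ 1 copies of a.

Since x(a) > w, the same clause applies to x − a, where it yields M − a. As x − a is unprovable, some u ∈ M has u − a ∉ O(P). Any minimal provable fact b′ ≼ u therefore has b′(a) = u(a) ≥ m − w. By assumption this forces u(a) ≥ m. Hence u ∈ Y, contradicting the choice of x. ∎

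To avoid the large intermediate facts that S_P may produce, we approach O(P) from above. For k ≥ 1, let α_k(x) be the fact obtained from x by reducing every multiplicity greater than k to k. An upward-closed set J is *k-bounded* if α_k(J) ⊆ J or, equivalently, if no multiplicity in min J exceeds k. We write J_k for the least fixpoint of the operator

J ↦ ⟦α_k(T_P(J))⟧.

**Lemma 5.3.** For every k ≥ 1:

i) if J is k-bounded, then T_P(J) is (k+w)-bounded;

ii) J_k is the least k-bounded model of P, so that J_k = O(P) exactly when k ≥ κ;

iii) min J_k can be computed, and J_k tested for defects, in time (n+k)^{O(d)}.

*Proof.*

i) Let x′ = α_{k+w}(x). A clause with head H that applies to x also applies to x′. For each of its branches D we have α_k(x′ − H + D) = α_k(x − H + D). Membership in J depends only on the image under α_k, so x ∈ T_P(J) implies x′ ∈ T_P(J).

ii) The set J_k is k-bounded by construction. It is a model because α_k(x) ≼ x. If J is any k-bounded model, then ⟦α_k(T_P(J))⟧ ⊆ J, and hence J_k ⊆ J.

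iii) A subformula of a body has at most (n+1)^d branches, so all branches can be listed in time n^{O(d)}. The iteration defining J_k increases at most (k+1)^d times. By i), each round needs to inspect only the (k+w+1)^d facts with multiplicities at most k + w.

To look for defects, we treat each of the 2^d sets S in turn. Start with Z = min(J_k/S), which has at most (k+1)^d elements. Repeatedly delete from Z a fact that has a move contained in (J_k/S) ∖ Z. No member of an unfounded set is ever deleted, and the final Z is either empty or unfounded. ∎

Theorem 4.4 now supplies a stopping criterion.

```
Procedure basis(P : LO program):
   k := 0;
   repeat
      k := k + 1;
      compute min J_k
   until J_k has no defect;
   return min J_k.
```

**Theorem 5.4 (Output-sensitive evaluation).** The procedure returns Min(P) in time (n+κ)^{O(d)}, and hence in time (nN)^{O(d)}.

*Proof.* By Theorem 4.4 and Lemma 5.3 ii), it stops at k = κ, where J_k = O(P). The bounds follow from Lemmas 5.3 iii) and 5.2. ∎

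## 6 The Complexity of Recognition and Evaluation

The *recognition problem* asks, given a program P and a finite set B of facts, whether O(P) = ⟦B⟧.

**Theorem 6.1.** Recognition is Π₂ᵖ-complete for propositional LO, and coNP-complete for flat programs. It is coNP-hard already for flat programs with at most one & per clause and a set B consisting of a single atom.

*Proof.* *Upper bounds.* By Theorem 4.4, we must check that ⟦B⟧ is a model and that it has no defect.

The existence of a defect is in NP. We guess S and Z ⊆ min(B/S). For each z ∈ Z and each applicable clause, we guess the required member of the move by choosing one side of each &.

Let k ≥ 1 bound the multiplicities in B. By Lemma 5.3 i), ⟦B⟧ is a model exactly when, for every x ∉ ⟦B⟧ with multiplicities at most k + w, every move at x has a member outside ⟦B⟧. This condition is in Π₂ᵖ. For flat programs the branches are listed explicitly, and it is in coNP.

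*Hardness for flat programs.* Let ψ be a formula in disjunctive normal form over p₁, …, p_r. The atoms are q and the literals p_i, ¬p_i. The clauses are

- q ⟜ (q ⅋ p_i) & (q ⅋ ¬p_i), for each i;
- q + t ⟜ ⊤, for each term t of ψ, read as a set of literals.

Every head contains q, so O(P) ⊆ ⟦{q}⟧. If ψ is a tautology, we prove q by applying the first r clauses in turn and then a unit clause on each path.

Suppose instead that some assignment falsifies ψ. Consider the facts made of q and of literals true under that assignment. Every move at such a fact contains another such fact, so none of them is provable. Thus Min(P) = {q} exactly when ψ is a tautology.

*Hardness in general.* Consider a sentence ∀p₁…p_r ∃s₁…s_m φ, with φ in conjunctive normal form. The atoms are the literals together with q, c₀, c₁, …, c_r. Let B consist of the facts

- c_i + p_i, c_i + ¬p_i and q + p_i + ¬p_i, for 1 ≤ i ≤ r;
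- q + e, for every atom e that is not a p-literal;
- c₀ + t, where t is the set of negations of the literals of a clause of φ.

The program has a unit clause for each fact of B, and the clause

q ⟜ c₁ & … & c_r & (c₀ ⅋ (s₁ & ¬s₁) ⅋ … ⅋ (s_m & ¬s_m)).

Since ⟦B⟧ ⊆ O(P), equality fails exactly when this last clause has a move contained in ⟦B⟧ at some fact q + y ∉ ⟦B⟧.

Now q + y ∉ ⟦B⟧ means that y consists of p-literals and has no complementary pair. For such a y, the facts c₁ + y, …, c_r + y all lie in ⟦B⟧ exactly when y assigns every p_i. The other members of the move then lie in ⟦B⟧ exactly when every assignment to the s_j falsifies φ. Hence O(P) = ⟦B⟧ if and only if the sentence is true. ∎

We turn to lower bounds for evaluation. We use the theorem of Chen et al. (2006): under ETH, the existence of an r-clique in a graph with v vertices cannot be decided in time f(r)·v^{o(r)} for any computable f.

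**Theorem 6.2.** For propositional LO programs:

i) Min(P) can be computed in time polynomial in n and N if and only if P = NP;

ii) under ETH, Min(P) cannot be computed in time f(d)·(nN)^{g(d)} for any computable f and g with g(d) = o(d).

Both lower bounds hold for flat programs.

*Proof.* i) Suppose that P = NP, so that the polynomial hierarchy collapses to polynomial time. By Theorem 6.1, we can then decide the following in time polynomial in n and t: does a given string extend to an encoding, of length at most t, of a set B with O(P) = ⟦B⟧?

We try t = 1, 2, … until the answer for the empty string is positive. We then construct B bit by bit and discard its non-minimal facts. By Lemma 5.2, the final t is polynomial in n and N.

Conversely, suppose that we have an algorithm polynomial in n and N. Run it on the flat program built from ψ in Theorem 6.1, for the time it is allowed when N = 1. It halts with output {q} exactly when ψ is a tautology. Hence P = NP.

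ii) Take a graph on the vertices 1, …, v and an integer r with 2 ≤ r ≤ v. We use d = 3r + 1 atoms, namely q and a_i, b_i, c_i for 1 ≤ i ≤ r. Put

E_i(u) = u·a_i + (v + 1 − u)·b_i.

For fixed i, these facts are pairwise incomparable. Let B consist of

- c_i + E_i(u), for every i and every vertex u;
- q + E_i(u) + E_j(u′), whenever i < j and u, u′ are equal or non-adjacent.

The program has a unit clause for each fact of B, and the clause q ⟜ c₁ & … & c_r. Its size is n = O(r²v³), and B is an antichain with at most n elements.

If u₁, …, u_r form a clique, then q + E₁(u₁) + … + E_r(u_r) is provable and lies outside ⟦B⟧.

If there is no r-clique, then ⟦B⟧ is a model. To see this, suppose that c_i + y ∈ ⟦B⟧ for all i. We must show that q + y ∈ ⟦B⟧, and we may assume that y ∉ ⟦B⟧. A fact of B below c_i + y must then contain c_i, so E_i(u_i) ≼ y for some vertex u_i. Two of the vertices u_i are equal or non-adjacent, and the corresponding fact of B lies below q + y.

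Thus Min(P) = B exactly when there is no r-clique. We run the supposed algorithm for f(d)·n^{2g(d)} steps, and answer "no clique" exactly when it halts with output B. This takes time f′(r)·v^{o(r)} for a computable f′, contradicting ETH. ∎

## 7 Recognition for LO₁

BDM also study LO₁, which admits clauses H ⟜ **1**. Such a clause proves the fact H itself and no larger fact, so (1) fails. They represent sets of facts by finite sets of linear constraints on multiplicities. No decidable analogue of our test exists in this setting.

**Proposition 7.1.** It is undecidable whether the provable facts of a propositional LO₁ program are exactly those described by a given finite set of constraints. This holds already for conjunctions of conditions x(a) = c and x(a) ≥ c.

*Proof.* Take a two-counter machine with state set Q, initial state q₀ and halting state q_h. The atoms a₁, a₂ represent the counters. The *control atoms* are the states and three further atoms r, z₁, z₂. The program contains:

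- q ⟜ q′ ⅋ a_i, for an instruction that increments counter i;
- q ⅋ a_i ⟜ q′ and q ⟜ q″ & z_i, for an instruction that decrements counter i or finds it empty;
- z_i ⅋ a_{3−i} ⟜ z_i and z_i ⟜ **1**, for i = 1, 2;
- q_h ⟜ ⊤, and p ⅋ p′ ⟜ ⊤ for all control atoms p, p′, equal or not;
- the restart clauses q ⟜ r for q ∈ Q, r ⅋ a_i ⟜ r for i = 1, 2, and r ⟜ q₀ & z₁ & z₂.

Facts without control atoms are unprovable, and facts with at least two are provable. A fact whose only control atom is z_i is provable exactly when it contains no a_i.

The remaining facts have a single control atom, which lies in Q ∪ {r}. If the machine halts from empty counters, then q₀ is provable, and the restart clauses prove all these facts.

Conversely, take a descending proof of q₀. A path that enters r can leave it only with empty counters, and would thus return to the fact q₀. So the proof uses no restart clause, and it describes a halting computation.

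Hence the machine halts exactly when the provable facts are those that contain a control atom, except the ones that contain some a_i and have z_i as their only control atom. This set is a finite union of constraints of the stated form. ∎

## 8 An Application of the Test: Relation with DLP

BDM (Section 10) define the DLP abstraction of an LO program by replacing each multiset with its underlying set after every step. In our notation, the abstract semantics is J₁. For translations of DLP programs, that is, flat programs with no atom repeated in a head or a conjunct, J₁ is generated by the fixpoint semantics of Minker, Rajasekar and Lobo (1991).

We ask when the abstraction is *exact*, meaning that O(P) = J₁. By Lemma 5.3 ii), this holds exactly when κ = 1. Equivalently, *contraction is admissible*: whenever x + a + a is provable, so is x + a. This property concerns infinitely many provability queries, yet it is easier to decide than a single one.

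**Theorem 8.1.** Given a propositional LO program P and k ≥ 1 in binary, deciding whether O(P) = J_k is EXPTIME-complete. For programs without &, it is PSPACE-complete. Both lower bounds hold for k = 1 and for translations of DLP programs.

*Proof.* *Upper bounds.* Membership in EXPTIME follows from Theorem 4.4 and Lemma 5.3.

Without &, each clause has at most one branch. The set J_k is then generated by the least set R that

- contains α_k(H) for every clause with head H and no branch;
- is closed under b ↦ α_k(H + (b∖D)) for every clause with head H and branch D.

The facts of R have polynomially many bits. By Savitch's theorem, membership in J_k/S is decidable in polynomial space, and hence so is membership in min(J_k/S).

Call z ∈ min(J_k/S) an *exit* if it has an empty move, or a move to a non-minimal fact of J_k/S. An unfounded set exists exactly when some z ∈ min(J_k/S) cannot reach an exit by moves within min(J_k/S). Indeed, every member of an unfounded set has this property, and the facts reachable in this way from such a z form an unfounded set. The condition can be tested for all S and z in polynomial space.

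*Lower bounds.* Fix an alternating Turing machine that accepts an EXPTIME-complete language in polynomial space (Chandra et al. 1981). For the second claim, fix instead a deterministic polynomial-space machine for a PSPACE-complete language. We may assume that, on a given input, the machine stays within cells 1, …, m and has a single accepting configuration. We may also assume that universal states have a transition on every symbol.

We use a *cell atom* t_{i,γ} for each cell i and symbol γ. The *control atoms* are p_{s,i}, for each state s and head position i, together with r₁, …, r_m. Let K be the set of facts that consist of one control atom and one atom for each cell. Let

x₀ = p₀ + t_{1,γ₁} + … + t_{m,γ_m}

be the initial configuration, and let r_{m+1} stand for its control atom p₀. The program has four groups of clauses.

1. For each transition from an existential or deterministic state, the corresponding clause p_{s,i} ⅋ t_{i,γ} ⟜ p_{s′,i′} ⅋ t_{i,γ′}. For a universal state, the bodies belonging to the same head are joined by & into one clause. Clauses that would leave the tape are omitted.
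2. A unit clause whose head is the accepting configuration.
3. The restart clauses p ⟜ r₁ for every control atom p, and r_i ⅋ t_{i,γ} ⟜ r_{i+1} ⅋ t_{i,γ_i} for all i and γ.
4. The unit clause r₁ + x₀ ⟜ ⊤.

No atom is repeated in a head or a conjunct. Non-unit clauses preserve the number of control atoms and the number of atoms of each cell, and both unit heads lie in ⟦K⟧. Hence ⟦K⟧ is a model, and O(P) ⊆ ⟦K⟧.

If the machine accepts, then x₀ is provable, and the restart clauses prove every fact of K. Thus O(P) = ⟦K⟧, and κ = 1.

Conversely, suppose that κ = 1. The fact p₀ + x₀ is always provable, by p₀ ⟜ r₁ and clause 4. Therefore x₀ = α₁(p₀ + x₀) is provable. Take a descending proof of x₀. All its facts lie in K, so clause 4 is not used. A path that enters r₁ can leave the restart atoms only after resetting every cell, and would thus return to x₀. So the clauses of group 3 are not used either, and the proof is an accepting computation. ∎

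## 9 Other Applications: Relation with Petri Nets

A program without & is a Petri net with an upward-closed target. A clause with head H and branch D is a transition that consumes H and produces D. The heads of the clauses without branches generate the target. Then O(P) is the *backward coverability set*, the set of markings from which the target can be reached.

In this section H and D may be empty, and all multiplicities may be written in binary. For nets we do not have to examine all 2^d erasures, because cycles among the minimal markings tell us which atom to erase next.

**Lemma 9.1.** Given a net P, a finite set B and b ∈ B, one can in polynomial time either establish that b ∈ O(P) or produce a defect of J = ⟦B⟧.

*Proof.* We maintain a set S and a fact z ∈ min(J/S) such that

z ∈ O(P/S) implies b ∈ O(P).  (2)

Initially S = ∅, and z is any minimal fact of J below b.

Build a graph on min(J/S), which has at most |B| elements. It has an edge from u to u′ with label y whenever a transition of P/S leads from u to u′ + y. If the end of an edge is provable in P/S, then so is its source. Choose a strongly connected component Z that is reachable from z and has no outgoing edge. There are three cases.

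- *Some fact of Z has an empty move.* Then z is provable, and b ∈ O(P) by (2).

- *Some edge inside Z has a label containing an atom a.* Let u be its source. Following a cycle through this edge, we can fire transitions from u to u + y, where a ≼ y. By repetition we reach u + k·y for every k. By Lemma 3.3 iii), u is therefore provable in P/S as soon as u/a is provable in P/(S ∪ {a}). We add a to S, and take as the new z a minimal fact of the new J/S below u/a. This preserves (2), and we start again.

- *Neither case applies.* Every move at a fact of Z is then a singleton {u}. If u ∈ J/S, then u = u′ + y for an edge that ends in u′ and has label y. This edge stays inside Z, so y = ε and u ∈ Z. Hence (S, Z) is a defect.

The second case occurs at most d times. ∎

**Theorem 9.2.** For Petri nets with multiplicities in binary:

i) whether ⟦B⟧ is the backward coverability set is decidable in polynomial time;

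ii) given any finite set B ⊇ Min(P), one can compute Min(P) in polynomial time;

iii) Min(P) can be computed in time polynomial in the size of the net and in (d+1)^c, where c is the largest number of tokens in a marking of Min(P).

*Proof.* i) The set ⟦B⟧ is a model exactly when it contains the generators of the target and the marking H + (b∖D) for every transition and every b ∈ B. If it is a model, we apply Lemma 9.1 to each b ∈ B. Either all of them are provable, and ⟦B⟧ = O(P), or we find a defect, and ⟦B⟧ ≠ O(P) by Theorem 4.4.

ii) Apply Lemma 9.1 to the elements of B. Whenever it returns a defect (S, Z), delete every b with b/S ∈ Z and start again. At least one element is deleted. By Lemma 4.2, the inclusion Min(P) ⊆ B is preserved. In the end all remaining elements are provable, and the minimal ones form Min(P).

iii) The algorithm of ii) runs in polynomial time on every input, even if its hypothesis fails. For j = 0, 1, …, we apply it to the at most (d+1)^j markings with at most j tokens, and check the result using i). The check succeeds at the latest for j = c. ∎

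Thus the output of a complete backward analysis can be verified efficiently with no additional certificate. The direction matters. Given a net and a target marking, add transitions that produce arbitrary tokens once the target is covered. The *forward* coverability set of an initial marking then contains all markings exactly when the target is coverable. Recognizing forward coverability sets is therefore EXPSPACE-hard.

## 10 Related Works

BDM prove termination of their algorithm by Dickson's Lemma and give no complexity bound. Bozzelli and Ganty (2011) derived a doubly exponential bound for the backward algorithm on vector addition systems from Rackoff's analysis. Lazić and Schmitz (2021) recast this argument in terms of descending chains. The sharpest bound of this kind is n^{2^{O(d)}}, proved for run lengths by Künnemann et al. (2023) and for the backward algorithm by Schmitz and Schütze (2024), who note that it extends to alternating systems.

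These bounds depend on the input alone. Since κ is at most w times the number of rounds, the bound (n+κ)^{O(d)} of Theorem 5.4 has the same form in the worst case. It is singly exponential whenever the output is. Valk and Jantzen (1985) compute the minimal elements of an upward-closed set from an oracle, but here each oracle call is a coverability query. The pruning methods of Blondin et al. (2016) and Geffroy et al. (2016) depend on an initial marking and do not compute the whole set.

The closest recognition result that we know is by Jančar, Leroux and Sutre (2019). They show that deciding whether *all* configurations of a vector addition system with states are reachable is EXPSPACE-complete. That problem concerns exact reachability. We know of no earlier upper bound for recognizing a backward coverability set that improves on the bound for coverability itself.

Several ingredients of our proofs come from elsewhere.

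- Unfounded sets are due to Van Gelder, Ross and Schlipf (1991). Leone, Rullo and Scarcello (1997) used them to characterize stable models of disjunctive programs. What Lemma 4.3 adds is the reduction from an infinite Herbrand base to the minimal facts of the erasures.
- If upward-closed sets are read as monomial ideals, the proof of Lemma 4.3 follows a familiar pattern of commutative algebra: localize until the quotient has finite length, then choose an extremal element.
- Erasure is the ω of Karp and Miller (1969). The search in Lemma 9.1 resembles the construction of bottom configurations by Leroux (2022).
- Refining a counter abstraction by raising its threshold is the scheme of Geeraerts, Raskin and Van Begin (2006). They confirm positive answers with a sequence of under-approximations, which Theorem 4.4 makes unnecessary here.
- Running an enumeration algorithm against a clock to obtain hardness goes back to Lawler, Lenstra and Rinnooy Kan (1980). Our clique encoding is in the style of Chan's (2010) reduction to covering by boxes.
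- The zero test in Section 7 is that of Lincoln et al. (1992).

## 11 Conclusions and Future Work

We have shown that the least model of a propositional LO program can be identified from its minimal facts and the moves available at their erasures. This determines the complexity of recognizing the semantics, gives an evaluation algorithm whose exponent is optimal under ETH, and settles the complexity of deciding whether LO and DLP agree on a program. Two questions remain open.

*Petri nets.* The lower bounds of Theorem 6.2 use &. We do not know whether the backward coverability set of an arbitrary net can be computed in time polynomial in n and N. By Theorem 9.2 ii), it would suffice to generate, within that time, any list that contains the minimal markings.

*The constant* **1**. The proof of Proposition 7.1 also uses &. Without it, recognition for LO₁ compares the reachability set of a Petri net with a given finite union of constraints. It would be interesting to know whether this problem, too, is much easier than a single query.
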